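\documentclass[conference]{IEEEtran}
\usepackage{amsmath}
\usepackage{amsfonts}
\usepackage{cite}

\newcommand{\term}[1]{\textit{#1}}
\newcommand{\etal}{\textit{et al}.}
\newcommand{\vb}{\mathbf{b}}
\newcommand{\vd}{\mathbf{d}}
\newcommand{\ve}{\mathbf{e}}
\newcommand{\vf}{\mathbf{f}}
\newcommand{\vr}{\mathbf{r}}
\newcommand{\vw}{\mathbf{w}}
\newcommand{\vx}{\mathbf{x}}
\newcommand{\vy}{\mathbf{y}}
\newcommand{\vz}{\mathbf{z}}
\newcommand{\vzero}{\mathbf{0}}
\newcommand{\vone}{\mathbf{1}}
\newcommand{\veps}{\boldsymbol{\epsilon}}
\newcommand{\vlambda}{\boldsymbol{\lambda}}
\newcommand{\vrho}{\boldsymbol{\rho}}
\newcommand{\dv}{\overline{d}_v}
\newcommand{\dvi}[1]{\overline{d}_{v,#1}}
\newcommand{\diff}{\mathrm{d}}
\newtheorem{lemma}{Lemma}

\title{Short solution of the peeling decoder equations for MET ensembles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
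\maketitle

\begin{abstract}
Hinton and Wilson model the peeling decoder for multi-edge type (MET) LDPC
ensembles on the binary erasure channel by a system of differential equations,
which they solve in closed form. Following Luby \etal, they integrate the check
node equations one degree at a time and then recover the degree-1 fractions by
counting edges. We give a shorter proof. One integration yields a generating
function whose coefficients are the check node fractions of every positive
degree, including degree 1. The proof covers any ensemble with finitely many
node types and any measurable schedule for as long as the equations are
defined, that is, while edges of every type remain.
\end{abstract}

\section{Introduction}
A low-density parity-check (LDPC) code can be decoded on the binary erasure
channel (BEC) by repeatedly solving a check that has one unknown. Luby
\etal~\cite{Luby1997,Luby2001} described the mean behavior of this
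\term{peeling decoder} by ordinary differential equations (ODEs) and solved
them for irregular ensembles. Their formula for the supply of degree-1 check
nodes determines the decoding threshold and is the starting point for
finite-length scaling~\cite{Amraoui2009,Nozaki2010}.

Multi-edge type (MET) ensembles~\cite{Richardson2002} sort the edges into
classes, so the decoder also needs a \term{schedule} that says which class to
peel next. Hinton and Wilson~\cite{Hinton2009} extended the ODEs to this
setting and solved them for an arbitrary schedule. Their check node derivation
has four stages. They integrate each equation of degree at least two in terms
of the higher degrees, resolve this recursion into an alternating sum, and fit
the constants recursively. They then find the degree-1 fractions by subtracting
a double binomial sum from the edge count.

In this paper we replace those four stages by one application of the chain
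rule. We obtain the same solution, for polynomial degree distributions and any
measurable schedule, while edges of every type remain. The equations, the
variable node solution and the change of variables behind it are
from~\cite{Hinton2009}. Our tool is also classical: Kendall~\cite{Kendall1948}
solved birth-and-death processes with time-dependent rates by following a
generating function along characteristic curves. Generating functions have
likewise been applied to round-by-round $k$-core pruning~\cite{Shi2018}. What
we add is the observation that along these curves the removal of degree-1 check
nodes is an exact derivative, whatever the schedule. Degree 1 then needs no
separate treatment.

Section~\ref{sec:background} fixes notation, and Section~\ref{sec:system}
states the ODE system. Section~\ref{sec:solution} solves it.
Section~\ref{sec:discussion} compares the proof with other approaches and
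comments on the schedule.

\section{Background}
\label{sec:background}

\subsection{Multi-edge type ensembles}
We keep most of the notation of~\cite{Hinton2009}. An ensemble with block
length $N$ and $n$ edge types is given by two polynomials with non-negative
coefficients,
\begin{align*}
  \nu(\vr,\vx) &= \sum_{\vb,\vd} \nu_{\vb,\vd}\,\vr^{\vb}\vx^{\vd}, &
  \mu(\vx) &= \sum_{\vd} \mu_{\vd}\,\vx^{\vd},
\end{align*}
where $\vx^{\vd}=x_1^{d_1}\cdots x_n^{d_n}$. There are $N\nu_{\vb,\vd}$
variable nodes of type $(\vb,\vd)$ and $N\mu_{\vd}$ check nodes of type $\vd$.
Here $d_j$ counts a node's sockets of edge type $j$, and $b_k$ counts its
observations through channel $k$. Variable and check sockets of each type are
matched uniformly at random. On the BEC we set $\vr=\veps$, the vector of
erasure probabilities, with an entry $1$ for punctured bits.

The number of type-$j$ edges, divided by $N$, is
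\begin{equation*}
  \dvi{j} = \nu_{x_j}(\vone,\vone) = \mu_{x_j}(\vone) > 0,
\end{equation*}
where the subscript $x_j$ denotes a partial derivative. Put
$\dv=\sum_j\dvi{j}$. The edge-perspective profiles $\vlambda$ and $\vrho$ have
components
\begin{align*}
  \lambda_j(\vr,\vx) &= \nu_{x_j}(\vr,\vx)/\dvi{j}, &
  \rho_j(\vx) &= \mu_{x_j}(\vx)/\dvi{j}.
\end{align*}
We write $\ve_j$ for the $j$th unit vector, $I\{\cdot\}$ for an indicator, and
a dot for $\diff/\diff t$. Products, quotients and inequalities of vectors are
componentwise, and $\binom{\tilde{\vd}}{\vd}=\prod_j\binom{\tilde d_j}{d_j}$.

\subsection{Peeling decoder}
The decoder first removes the received variable nodes and their edges. Each
later step picks a check node of degree 1, recovers its neighbor, and removes
both nodes with their edges. Time $t$ is the number of steps divided by
$N\dv$. The schedule is a probability vector
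$(\gamma_1(t),\dots,\gamma_n(t))$, where $\gamma_j(t)$ is the probability that
the check node picked at time $t$ has type $\ve_j$. We assume only that it is
measurable in $t$. A schedule that depends on the decoder state is included by
evaluating it along the trajectory.

\section{Peeling equations for MET ensembles}
\label{sec:system}
The unknowns $\nu_{\vb,\vd}(t)$ and $\mu_{\vd}(t)$ model the remaining node
counts divided by $N$. Without the argument $t$, these symbols denote the
ensemble coefficients. Degrees only fall, so we track the finitely many check
types $\vd\neq\vzero$ that satisfy $\vd\leq\tilde{\vd}$ for some $\tilde{\vd}$
with $\mu_{\tilde{\vd}}>0$. For all other $\vd\neq\vzero$ we set
$\mu_{\vd}(t)=0$.

The remaining fraction of type-$j$ edges and the mean number of them removed in
one step are\footnote{The inline definitions of edge fractions
in~\cite{Hinton2009} show a factor $\dv$ in place of $1/\dv$. We use $1/\dv$,
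as do equations (1)--(3) and (12) of that paper.}
\begin{align}
  e_j(t) &= \frac{1}{\dv}\sum_{\vb,\vd} d_j\,\nu_{\vb,\vd}(t),
  \label{eqn:e}\\
  a_j(t) &= \frac{1}{\dv}\sum_{\vb,\vd} d_j\,\nu_{\vb,\vd}(t)
            \sum_i\frac{d_i\gamma_i(t)}{e_i(t)}.
  \label{eqn:a}
\end{align}
Abbreviate $h_j=(a_j-\gamma_j)/e_j$. The system to be solved
\cite[eqs.~(4), (5)]{Hinton2009} is
\begin{align}
  \dot\nu_{\vb,\vd}(t) &= -\nu_{\vb,\vd}(t)\sum_j\frac{d_j\gamma_j}{e_j},
  \label{eqn:dnu}\\
  \dot\mu_{\vd}(t) &= \sum_j h_j
     \bigl[(d_j+1)\mu_{\vd+\ve_j}(t)-d_j\mu_{\vd}(t)\bigr] \notag\\
     &\qquad -\dv\sum_j\gamma_j\,I\{\vd=\ve_j\}.
  \label{eqn:dmu}
\end{align}
The last term removes the chosen check node. The first sum in~\eqref{eqn:dmu}
accounts for the other edges of the recovered variable node.

The equations divide by $e_j$, so we work on any interval $[0,t_1)$ on which
every $e_j$ is positive. Solutions are locally absolutely continuous, and
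identities between derivatives hold almost everywhere. For a continuous
schedule they hold everywhere.

\subsection{Initial conditions}
After the received bits are removed, the proportion of type-$j$ edges that
remain is the $j$th component of $\vy_0=\vlambda(\veps,\vone)$. The initial
conditions \cite[eqs.~(6), (7)]{Hinton2009} are
\begin{align}
  \nu_{\vb,\vd}(0) &= \nu_{\vb,\vd}\,\veps^{\vb},
  \label{eqn:nu0}\\
  \mu_{\vd}(0) &= \sum_{\tilde{\vd}\geq\vd}\mu_{\tilde{\vd}}
     \binom{\tilde{\vd}}{\vd}\vy_0^{\vd}(\vone-\vy_0)^{\tilde{\vd}-\vd}.
  \label{eqn:mu0}
\end{align}
By the binomial theorem, \eqref{eqn:mu0} says that $\mu_{\vd}(0)$ is the
coefficient of $\vz^{\vd}$ in $\mu(\vone-\vy_0+\vy_0\vz)$.

\section{Solution of the MET peeling equations}
\label{sec:solution}
As in~\cite{Hinton2009}, define
\begin{equation*}
  x_j(t)=\exp\Bigl(-\int_0^t\frac{\gamma_j(\tau)}{e_j(\tau)}\,\diff\tau\Bigr),
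\end{equation*}
so that $\gamma_j/e_j=-\dot x_j/x_j$. Write $\vy(t)=\vlambda(\veps,\vx(t))$;
thus $\vx(0)=\vone$ and $\vy(0)=\vy_0$. Equation~\eqref{eqn:dnu} says that
$\nu_{\vb,\vd}(t)/\vx^{\vd}$ is constant, so
\begin{equation}
  \nu_{\vb,\vd}(t)=\nu_{\vb,\vd}\,\veps^{\vb}\vx^{\vd}.
  \label{eqn:nu-soln}
\end{equation}
By~\eqref{eqn:e}, $\dv e_j=\dvi{j}x_jy_j$, and in particular $y_j>0$. Also
$a_j=-\dot e_j$ by \eqref{eqn:e}--\eqref{eqn:dnu}, so
$h_j=-\dot e_j/e_j+\dot x_j/x_j$. The two rates in~\eqref{eqn:dmu} are
therefore
\begin{equation}
  h_j=-\dot y_j/y_j, \qquad \dv\gamma_j=-\dvi{j}\,y_j\,\dot x_j.
  \label{eqn:rates}
\end{equation}

We can now prove the main result of~\cite{Hinton2009}, which is Lemma~1 of that
paper together with its equation~(16).

\begin{lemma}
\label{lem:main}
Fix a measurable schedule and a solution of \eqref{eqn:dnu}, \eqref{eqn:nu0}
with every $e_j>0$ on $[0,t_1)$. On this interval the system \eqref{eqn:dmu},
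\eqref{eqn:mu0} has exactly one solution. Its degree-1 fractions are
\begin{equation}
  \mu_{\ve_i}(t)=\nu_{x_i}(\veps,\vx)
    \bigl[x_i-1+\rho_i\bigl(\vone-\vlambda(\veps,\vx)\bigr)\bigr],
  \label{eqn:mu1-soln}
\end{equation}
and for $\sum_j d_j\geq2$,
\begin{equation}
  \mu_{\vd}(t)=\sum_{\tilde{\vd}\geq\vd}\mu_{\tilde{\vd}}
     \binom{\tilde{\vd}}{\vd}\vy^{\vd}(\vone-\vy)^{\tilde{\vd}-\vd}.
  \label{eqn:mu-soln}
\end{equation}
\end{lemma}

\begin{IEEEproof}
Given a solution, form the polynomial
\begin{equation*}
  M(t,\vz)=\sum_{\vd\neq\vzero}\mu_{\vd}(t)\,(\vz^{\vd}-1).
\end{equation*}
Multiply~\eqref{eqn:dmu} by $\vz^{\vd}-1$ and sum over $\vd$. On the right,
$h_j\mu_{\vd}(t)$ collects the factor
$d_j(\vz^{\vd-\ve_j}-\vz^{\vd})=(1-z_j)\,\partial_{z_j}\vz^{\vd}$, so
\begin{equation}
  \partial_tM=\sum_j(1-z_j)\bigl(h_j\,\partial_{z_j}M+\dv\gamma_j\bigr).
  \label{eqn:pde}
\end{equation}
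Fix $\vw\in\mathbb{R}^n$ and follow the curve $\vz(t)=\vone-\vw/\vy(t)$.
By~\eqref{eqn:rates}, $\dot z_j=-(1-z_j)h_j$. The chain rule therefore cancels
the terms containing $h_j$ and leaves
\begin{equation}
  \frac{\diff}{\diff t}M\bigl(t,\vz(t)\bigr)
   =\sum_j\frac{w_j}{y_j}\,\dv\gamma_j
   =-\sum_j\dvi{j}\,w_j\,\dot x_j.
  \label{eqn:exact}
\end{equation}
By~\eqref{eqn:mu0}, $M(0,\vz(0))=\mu(\vone-\vw)-\mu(\vone)$. Integrating gives
\begin{multline}
  M(t,\vone-\vw/\vy)=\mu(\vone-\vw)-\mu(\vone)\\
     +\sum_j\dvi{j}\,w_j(1-x_j).
  \label{eqn:integral}
\end{multline}
This holds for every $t$ and $\vw$. For a given $t$ and any $\vz$, take
$\vw=\vy(t)(\vone-\vz)$ to obtain
\begin{multline}
  M(t,\vz)=\mu(\vone-\vy+\vy\vz)-\mu(\vone)\\
     +\sum_j\dvi{j}\,y_j(1-x_j)(1-z_j).
  \label{eqn:M}
\end{multline}
The coefficients of degree at least two are~\eqref{eqn:mu-soln}. The
coefficient of $z_i$ is $\dvi{i}\,y_i[\rho_i(\vone-\vy)-1+x_i]$, which
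is~\eqref{eqn:mu1-soln}. Reversing these steps, as in the Appendix, shows that
the formulas do solve the system.
\end{IEEEproof}

\section{Discussion of proof and $\vx$-space path}
\label{sec:discussion}
Equation~\eqref{eqn:M} separates two effects. Its first term describes check
nodes that keep each type-$j$ edge independently with probability $y_j$. The
final sum corrects for the nodes that the decoder has chosen. It is affine in
$\vz$ because those nodes had only one edge left.

The derivation in~\cite{Hinton2009} can also be shortened by
taking~\eqref{eqn:mu-soln} as a known answer and substituting it
into~\eqref{eqn:dmu}. That route still has to differentiate and reindex the
binomial sums, appeal to uniqueness, and treat degree 1 separately. The proof
above produces the answer and its uniqueness together, with no induction on the
degree. It does not even use the equality of the edge counts on the two sides
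of the graph. That equality follows by differentiating~\eqref{eqn:M} at
$\vz=\vone$:
\begin{equation*}
  \sum_{\vd}d_i\,\mu_{\vd}(t)=\dvi{i}\,x_iy_i=\dv e_i.
\end{equation*}

There are also approaches to peeling that avoid ODEs. Janson and
Luczak~\cite{Janson2007} treat the $k$-core of a random graph with one edge
type by giving the sockets independent exponential lifetimes. This explains the
binomial form of~\eqref{eqn:mu-soln}, and the low degrees are again found by
subtraction. Density evolution describes peeling in parallel
rounds~\cite{Stinner2016}. Neither of these results gives the solution
of~\eqref{eqn:dmu} under a general schedule.

The schedule enters Lemma~\ref{lem:main} only through the path $\vx(t)$. The
natural schedule of~\cite{Hinton2009} is $\gamma_i=\mu_{\ve_i}(t)/S$ with
$S=\sum_j\mu_{\ve_j}(t)$. While $S$ and all $e_j$ are positive, change the
clock by $\diff s=\dv\,\diff t/S$. Then \eqref{eqn:rates}
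and~\eqref{eqn:mu1-soln} give
\begin{equation*}
  \frac{\diff\vx}{\diff s}=\vf(\vx)-\vx, \qquad
  \vf(\vx)=\vone-\vrho\bigl(\vone-\vlambda(\veps,\vx)\bigr).
\end{equation*}
The natural path is thus a continuous-time version of the density evolution
recursion $\vx\mapsto\vf(\vx)$.

Hinton and Wilson also observe that the outcome of decoding does not depend on
the schedule, provided the decoder continues whenever a degree-1 check node
exists. Their argument needs no ODEs. A \term{stopping set}~\cite{Di2002} is a
set of variable nodes to which no check node is joined by exactly one edge. No
step can be the first to remove a member of an erased stopping set, and the
nodes left when the decoder halts form such a set. Hence the decoder always
leaves the union of the erased stopping sets.

Finally, Lemma~\ref{lem:main}, like its counterpart in~\cite{Hinton2009}, is a
statement about the ODE system. Concentration of the random decoder around the
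solution is a separate matter, for which~\cite{Hinton2009} refers
to~\cite{Luby1997}. We neither use nor reprove it.

\appendix
Here we spell out the reversal at the end of the proof of
Lemma~\ref{lem:main}. Define $M$ by~\eqref{eqn:M}, and for $\vd\neq\vzero$ let
$\mu_{\vd}(t)$ be its coefficient of $\vz^{\vd}$. These functions are
polynomials in $\vx(t)$, so they are locally absolutely continuous. They
satisfy~\eqref{eqn:mu0} because $\vx(0)=\vone$.

Substituting $\vz=\vone-\vw/\vy$ returns~\eqref{eqn:integral}. Differentiate
this at any $t$ where $\vx$ is differentiable and~\eqref{eqn:rates} holds. The
result is~\eqref{eqn:exact}, which by the chain rule is~\eqref{eqn:pde} at the
point $\vone-\vw/\vy(t)$. Every point has this form, so~\eqref{eqn:pde} is an
identity of polynomials in $\vz$. Its non-constant coefficients are the
equations~\eqref{eqn:dmu}.

\end{document}
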